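# Tempered dual decomposition: size-independent acceleration of MAP relaxations with dynamic-programming slaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual decomposition bounds a MAP problem by coordinating tractable slave problems. Entropy smoothing improves its dependence on the accuracy, but the iteration bound then grows polynomially with the size of the slaves and the number of labels. We reduce this growth to logarithmic factors for all slaves that are dynamic programs of polynomial size and derivation length, hard constraints included. Each program is rebalanced, and each of its maximizations receives its own temperature. Let $N$ be the total number of variables in the slaves. With one forward-backward pass per round, our algorithm comes within $\delta BN$ of the best bound attainable by multipliers of magnitude at most $B$ in $O(\log^2 N/\delta)$ rounds. With unit-cost real arithmetic it has parallel depth $O(\log^4N/\delta)$ and polynomial work. We also prove two lower bounds. On large slaves with $K$ labels, a master restricted to max-product and finite-precision sum-product queries needs $\Omega(K/\delta^2)$ rounds. Any protocol with polynomial-size messages needs $\Omega(1/\delta)$ rounds.

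## 1. Introduction

Many models in language processing, computational biology and vision are assembled from large parts that can each be solved by dynamic programming, such as a parser, an alignment or a tree. Finding the most probable joint assignment is NP-hard once the parts share variables. Dual decomposition keeps the parts intact as *slaves*, while a *master* adjusts Lagrange multipliers to bring them into agreement.

Jojic et al. (2010) accelerated this scheme by replacing max-product in the slaves with sum-product at a low temperature $\mu$. This improves the dependence on the accuracy $\epsilon$ from $1/\epsilon^2$ to $1/\epsilon$. They use the Lipschitz constant $1/\mu$ for slaves of any size. That constant is computed in the $\ell_1$ norm, however, and their method takes Euclidean steps. The Euclidean constant can grow linearly with the size of a slave (Savchynskyy et al., 2011), so the guarantee deteriorates on exactly the large slaves that motivate the framework. Jojic et al. close by asking whether other proximal terms give better constants, and they suggest annealing the temperature.

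In this paper, we answer their question for slaves that are dynamic programs. We rebalance the program to logarithmic depth. We then smooth each maximization at a temperature proportional to the number of variables it can affect. The resulting *tempered* slave has Lipschitz constant $1/\mu$ at every size, and a local form of this bound also removes the polynomial dependence on the number of labels.

The table compares our guarantee with the standard analyses. Slaves have $n$ variables with $K$ labels, each variable lies in two slaves, multipliers are bounded by $B$, and the target error is $\delta B$ per slave variable.

| Method | Rounds | Slave computation |
|---|---|---|
| Projected subgradients | $O(K/\delta^2)$ | max-product |
| Entropy smoothing | $O(\sqrt{nK\log K}/\delta)$ | sum-product |
| Alternating directions | $O(\sqrt K/\delta)$ | a quadratic program |
| This paper | $O(\log^2N/\delta)$ | one tempered pass |

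A tempered pass has polylogarithmic depth, so for fixed $\delta$ the whole computation does too. The price is that rebalancing can enlarge a program polynomially. For bounded treewidth and a bounded number of labels, the total work is $O(N\log N/\delta)$.

We further show that the slave computation had to change. On large slaves, max-product and finite-precision sum-product queries cannot beat the subgradient rate, whatever temperatures are used and even if many queries are made in parallel. Finally, our number of rounds is optimal up to logarithmic factors among protocols with polynomial-size messages.

## 2. Related Work

Komodakis et al. (2007) solved the decomposed dual by subgradients, and Jojic et al. (2010) applied the smoothing of Nesterov (2005). Martins et al. (2015) obtain a $1/\epsilon$ rate by solving a quadratic program in every slave. Lee et al. (2020) accelerate message passing in pairwise models. Diakonikolas & Kornowski (2026) obtain depth $\tilde O(1/\epsilon)$ for explicitly given packing and covering programs. Our slaves may have exponentially many configurations.

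Elimination with unequal temperatures appears in weighted mini-bucket bounds (Liu & Ihler, 2011), and smoothing a dynamic program gate by gate appears in Mensch & Blondel (2018). When the program is a tree, our smoothing is conjugate to a dilated entropy (Hoda et al., 2010), and our recursion for the temperatures is essentially that of Farina et al. (2021). Ebrahimnejad & Lee (2021) use multiscale entropies on acyclic graphs. Inequality (1) below has the form of entropic independence (Anari et al., 2022).

Depth reduction is due to Ruzzo (1980) and Valiant et al. (1983). Balanced recursions have been used for stable shortest paths (Kumabe & Yoshida, 2023) and online shortest paths (Maiti et al., 2025). Our contribution is to show that rebalancing and tempering together give inequality (1) for every polynomial dynamic program, with a polylogarithmic smoothing error per variable.

Our master uses the mass-weighted quadratic regularizer of Sherman (2017); see also Jambulapati & Tian (2023). That framework gives a comparable number of rounds if every slave solves a convex program regularized by the entropies of its marginals. Chen et al. (2025) follow a related route for flows, using high-accuracy convex flow solvers. Tempering replaces the inner solver by one explicit pass, which is what yields polylogarithmic depth.

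Klein & Young (2015) prove lower bounds for Lagrangian methods with optimization oracles. Our first lower bound reveals one hidden object per round, in the manner of Nemirovski (1994). The second is a reduction from pointer chasing.

## 3. Background

### 3.1. Lagrangian relaxation

Each variable $z_i$ takes at most $K$ labels. Slave $c$ has a scope $\pi_c$, a nonempty set of allowed configurations, and a potential $\phi_c$ on that set. Let $N=\sum_c|\pi_c|$. We identify a configuration with its indicator vector $x$, where $x_{i,a}=1$ if $z_i=a$. The relaxation is

$$m^\star=\inf_{\nu:\ \sum_c\nu^c_{i,a}=0}m(\nu),\qquad m(\nu)=\sum_cs^c(\nu^c),\qquad s^c(\nu^c)=\max_x\ \phi_c(x)+\langle\nu^c,x\rangle. \tag{LR}$$

An iteration bound requires a scale for the multipliers. Give each variable $i$ an *owner* $o(i)$ among the slaves that contain it, and define

$$m_B=\min\{m(\nu):\ \nu\text{ feasible},\ |\nu^c_{i,a}|\le B\text{ whenever }c\ne o(i)\}. \tag{BOX}$$

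Then $m^\star\le m_B\le m(\nu)$ for every feasible $\nu$ with $\|\nu\|_\infty\le B$. The restriction is often harmless, for example when hard-constrained slaves on disjoint scopes are coupled by bounded potentials.

**Proposition 3.1** *Suppose that in every slave, changing one variable that the slave does not own keeps an allowed configuration allowed and changes its potential by at most $2B$. Then $m_B=m^\star$.*

All proofs are in Appendix A.

### 3.2. Dynamic programs

We represent a dynamic program by a *circuit*, a rooted acyclic graph with three kinds of gates. A *leaf* carries a real score and at most one feature. A *sum gate* has two children. A *max gate* $g$ has $k_g\ge1$ children.

A *derivation* $\omega$ is a tree obtained by unfolding the circuit from the root, keeping both children of each sum gate and one child of each max gate. Let $\phi(\omega)$ be the total score of its leaves, and let $x_e(\omega)$ count its leaves with feature $e$. The circuit computes

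$$s(\nu)=\max_\omega\ \phi(\omega)+\langle\nu,x(\omega)\rangle .$$

For a distribution $p$ on derivations, $\phi(p)$ and $x(p)$ denote expectations.

A circuit *represents* slave $c$ if its features are the triples $(c,i,a)$, its count vectors are exactly the allowed configurations, and the best score among derivations with count vector $x$ is $\phi_c(x)$. A configuration may have several derivations.

The *size* $S$ of a circuit is its number of gates and edges. Its *length* $\ell$ is the largest number of nodes in a derivation. Its *height* is

$$h=\max_{\text{root-to-leaf paths}}\ \sum_{\text{max gates }g\text{ on the path}}\ln k_g .$$

We call the slaves *polynomial dynamic programs* if $S$, $\ell$ and $K$ are polynomial in $N$. This covers Viterbi decoding, junction trees with polynomial-size tables, context-free parsing, sequence alignment, and cardinality and pattern potentials. In bounds on work and depth, arithmetic operations, comparisons, $\exp$ and $\ln$ have unit cost.

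## 4. Accelerated optimization

Section 4.1 smooths a circuit with an error proportional to its height. Section 4.2 makes the height small, and Section 4.3 gives the master's algorithm.

### 4.1. Tempering the slaves

Fix a weight $\lambda_e\ge0$ for each feature. Features of weight zero will never receive a multiplier, so we delete them. The *temperature* $\tau_g$ of a gate is the largest value of $\langle\lambda,x(\omega)\rangle$ over derivations from $g$. Thus temperatures add at sum gates and take the maximum at max gates. Let $\Lambda$ be the temperature of the root. A gate of temperature zero does not depend on $\nu$, and we replace it by a leaf carrying the score of a fixed best derivation.

For $\beta\ge0$, define $F_g(\beta,\nu)$ from the leaves upward. A leaf has value $\beta$ times its score, plus $\nu_e$ if it has feature $e$. A sum gate adds the values of its children. A max gate with children $g_1,\dots,g_{k_g}$ has value

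$$F_g=\tau_g\ln\Big(\frac1{k_g}\sum_j\exp(F_{g_j}/\tau_g)\Big).$$

Let $F$ be the value of the root. Let $p(\beta,\nu)$ be the distribution that unfolds a derivation from the root, choosing child $g_j$ of a max gate $g$ with probability proportional to $\exp(F_{g_j}/\tau_g)$. One forward and one backward pass compute $F$, $\phi(p)$ and $x(p)$.

**Proposition 4.1** *The function $F$ is convex and smooth. With $p=p(\beta,\nu)$ and $q=x(p)$:*

*(a) $0\le\max_\omega\{\beta\phi(\omega)+\langle\nu,x(\omega)\rangle\}-F(\beta,\nu)\le\Lambda h$.*

*(b) $\nabla F(\beta,\nu)=(\phi(p),q)$.*

*(c) For every vector $v$,*

$$F(\beta,\nu+v)\le F(\beta,\nu)+\sum_e\lambda_eq_e\big(e^{v_e/\lambda_e}-1\big). \tag{1}$$

The right side of (1) has no cross terms, however strongly the constraints of the slave couple its features.

**Proposition 4.2** *Let a circuit of height $h$ represent a slave on $n$ variables. Take $\lambda\equiv1$ and $s_\mu(\nu)=\mu F(1/\mu,\nu/\mu)$. Then $s_\mu\le s\le s_\mu+\mu nh$, and $\nabla s_\mu$ is $(1/\mu)$-Lipschitz in the Euclidean norm.*

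The step size of Jojic et al. is therefore valid for tempered slaves.

For comparison, consider $n$ binary variables with zero potential, of which half must be equal and half are free. Single-temperature smoothing has Lipschitz constant at least $n/(4\mu)$ and worst-case error at least $\mu(n/2)\ln2$. The product of these two quantities, which governs Nesterov's method, is $\Omega(n^2)$. This slave has a circuit of height $\ln2$, so tempering reduces the product to at most $n\ln2$.

### 4.2. Rebalancing

The usual dynamic program for a chain has height linear in its length. This can always be repaired.

**Proposition 4.3** *Let a circuit have size $S\ge2$ and length $\ell\ge2$. There is a circuit with the same pairs $(\phi(\omega),x(\omega))$ that has size $O(S^3\log\ell)$, $O(\log\ell)$ layers, and height $O(\log S\log\ell)$. It can be built with polynomial work in depth $O(\log S\log\ell)$.*

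Special structure gives smaller circuits. For a chain on $n$ variables, maximize over the middle variable of each dyadic interval, given the labels of its two ends. This has size $O(nK^3)$ and height $O(\log n\log K)$.

More generally, a tree decomposition of width $w\ge1$ can be made binary with $O(n)$ bags, depth $O(\log n)$ and width at most $3w+2$ (Bodlaender & Hagerup, 1998). Elimination along it gives size $nK^{O(w)}$ and height $O(w\log K\log n)$.

### 4.3. Tempered dual decomposition

We treat general linear coupling constraints. Fix a circuit, a matrix $A$ with one column per feature, a vector $b$, and a product $Y$ of closed subintervals of $[-1,1]$ that contain $0$. The dual and primal objectives are

$$\mathcal D(y)=s(A^Ty)-\langle b,y\rangle,\qquad \mathcal P(p)=\phi(p)+\min_{y\in Y}\langle y,Ax(p)-b\rangle .$$

Clearly $\mathcal P(p)\le\mathcal D(y)$ for all $p$ and all $y\in Y$. We temper the circuit with weights $\lambda_e=\sum_j|A_{je}|$. Absolute values, and products and squares of vectors, are taken entrywise.

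**Algorithm 1** Tempered dual decomposition

1. **initialize** $y_0=V_0=G_0=0$
2. **for** $t=1,\dots,T$ **do**
3. $\quad\nu_t=A^T(V_{t-1}+y_{t-1})-\frac12|A|^Ty_{t-1}^2$
4. $\quad p_t=p(t/20,\ \nu_t/20)$ and $q_t=x(p_t)$
5. $\quad G_t=G_{t-1}+Aq_t-b$ and $w_t=|A|q_t$
6. $\quad y_t\in\operatorname{argmin}_{y\in Y}\ \langle G_t,y\rangle+\frac12\langle w_t,y^2\rangle$
7. $\quad V_t=V_{t-1}+y_t$
8. **return** $\bar y=V_T/T$ and $\bar p=\frac1T\sum_tp_t$

Line 6 divides the accumulated violation of each constraint by the mass that currently touches it, negates the result, and clips it. Line 4 anneals all temperatures at rate $1/t$, so the target accuracy need not be known in advance. The master carries three vectors between rounds.

To solve (BOX), join the slave circuits by a balanced tree of sum gates. Line 4 then splits into independent passes over the slaves. Let $b=0$, let $Y$ be the full cube, and give $A$ one row for each $(c,i,a)$ with $c\ne o(i)$:

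$$(Aq)_{c,i,a}=B\big(q_{c,i,a}-q_{o(i),i,a}\big).$$

The vectors $A^Ty$ with $y\in Y$ are exactly the multipliers allowed in (BOX). A variable lying in $d$ slaves contributes $2B(d-1)$ to $\Lambda$, so $\Lambda\le2BN$.

## 5. Convergence guarantees

**Theorem 5.1** *For every circuit of height $h$, all $A$, $b$, $Y$ as above, and every $T\ge1$, Algorithm 1 satisfies*

$$\mathcal D(\bar y)-\mathcal P(\bar p)\le\frac{(20h+\frac12)\Lambda}{T}.$$

The magnitude of the scores does not enter the bound. The logarithm of the number of configurations, which appears in single-temperature analyses, is replaced by $h$.

**Theorem 5.2** *Let $0<\delta\le1$, and let every slave be represented by a circuit of height at most $h$. After $\lceil(40h+1)/\delta\rceil$ rounds, Algorithm 1 gives feasible multipliers $\bar\nu=A^T\bar y$ with*

$$\mathcal P(\bar p)\le m_B\le m(\bar\nu)\le\mathcal P(\bar p)+\delta BN .$$

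*After rebalancing, this guarantee has the following costs.*

*(a) For polynomial dynamic programs: $O(\log^2N/\delta)$ rounds, depth $O(\log^4N/\delta)$, and work $N^{O(1)}/\delta$.*

*(b) For slaves given with tree decompositions of width $w\ge1$: $O(w\log K\log N/\delta)$ rounds and work $K^{O(w)}N\log N/\delta$.*

Under the condition of Proposition 3.1, these are guarantees for the unrestricted relaxation (LR).

Theorem 5.1 also applies outside inference. For example, it gives a parallel algorithm for directed multicommodity flow with soft capacities, with no restriction on the number of edges in a path.

**Corollary 5.3** *Consider a simple directed graph on $n$ vertices with lengths $l_e>0$, capacities $u_e\ge0$, and demands between ordered pairs of vertices, each joined by a path. For $\kappa\ge1$, let a fractional routing with total edge flows $f_e$ cost $\sum_el_e\big(f_e+\kappa\max\{0,f_e-u_e\}\big)$. For $0<\epsilon\le1$, a routing within a factor $1+\epsilon$ of optimal can be found in depth $O(\kappa^2\log^4(n\kappa)/\epsilon)$ and work $(n\kappa)^{O(1)}/\epsilon$.*

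## 6. Lower bounds

The instances in this section have $B=1$ and satisfy the condition of Proposition 3.1. The task is to estimate $m^\star$ to within $\delta N$ with probability at least $2/3$. Near-optimal multipliers give such an estimate after one further round.

We first consider a master that sees the slaves only through *standard queries*. A query consists of arbitrary real multipliers and one temperature $\mu\ge0$. If $\mu=0$, the slave returns its maximum value and a maximizer. If $\mu>0$, it returns its log partition function and marginals, each with additive error at most $\eta$. Any answer meeting these requirements is legal.

**Theorem 6.1** *Let $K\ge2$, $0<\delta\le1/180$, $Q\ge2$ and $0<\eta<1$. There is a family of instances with $K$ labels, polynomial dynamic programs as slaves, and $N=\mathrm{poly}(K,1/\delta,\log(Q/\eta))$, on which every randomized master making at most $Q$ standard queries per round needs at least $\lfloor K/(180\delta)^2\rfloor$ rounds.*

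Subgradients attain this rate on these instances, up to a constant factor. For constant $\delta$ and polynomial $Q$ and $1/\eta$, the theorem gives instances on which standard queries need $N^{\Omega(1)}$ rounds, whereas tempered passes need $O(\log^2N)$.

Next, let each slave perform arbitrary computations on its own circuit, and limit only the communication.

**Theorem 6.2** *For every sufficiently small $\delta>0$ and every $W\ge2$, there is a family of instances with binary variables, $N=O(\delta^{-3}\log(W/\delta))$, and slave circuits of size $\mathrm{poly}(W,1/\delta)$ and height $O(\log(W/\delta))$, on which every randomized protocol exchanging at most $W$ bits per round needs $\Omega(1/\delta)$ rounds.*

Here $W$ can exceed any fixed power of $N$. Algorithm 1 needs only logarithmically many bits per message entry (Appendix A), so its number of rounds is optimal on these instances up to the factor $h$.

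## 7. Discussion

A single temperature must serve two purposes. It must be low, or the many local choices in a slave bias the objective. It must also be high, or one global choice makes the gradient jump. Tempering assigns each choice its own scale, and rebalancing ensures that each variable lies below only logarithmically many choices.

The results have three limitations. The MAP guarantee is additive and is stated for (BOX), which can differ from (LR) when hard constraints overlap. The slaves must be given as dynamic programs; Theorem 6.1 shows that standard oracle access does not suffice. Finally, rebalancing may cube the size of a program, so we do not claim a sequential speedup for general slaves. Whether the same number of rounds is possible with nearly linear work per round remains open.

## A. Proofs

**Proof of Proposition 3.1.** By the minimax theorem, there are distributions $p^c$ on allowed configurations, with marginals $q^c_i$, such that

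$$m_B=\sum_c\phi_c(p^c)-B\sum_c\ \sum_{i\in\pi_c:\,o(i)\ne c}\|q^c_i-q^{o(i)}_i\|_1 .$$

In each slave, resample each variable it does not own through an optimal coupling of $q^c_i$ with $q^{o(i)}_i$. The variable changes with probability $\frac12\|q^c_i-q^{o(i)}_i\|_1$, so the expected loss in potential is at most the corresponding penalty. The new distributions agree on all marginals and have total expected potential at least $m_B$. Hence $m(\nu)\ge m_B$ for every feasible $\nu$. ∎

**Proof of Proposition 4.1.** Addition and log-mean-exp are smooth, convex and nondecreasing, so $F$ is smooth and convex. Part (b) is the chain rule.

For (a), let $h_g$ be the height of the circuit rooted at $g$. We show by induction that $F_g$ lies below the exact maximum at $g$ by an amount in $[0,\tau_gh_g]$. At a sum gate, both the errors and the temperatures add. At a max gate, log-mean-exp loses between $0$ and $\tau_g\ln k_g$, and every child has temperature at most $\tau_g$.

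For (c), put $\psi(\tau,\Delta)=\tau(e^{\Delta/\tau}-1)$, with $\psi(0,0)=0$. We use three facts:

- $\psi(\tau,\Delta)\ge\Delta$.
- $\psi$ is nonincreasing in $\tau$, because $e^u-1-ue^u\le0$.
- $\psi(\tau+\tau',\Delta+\Delta')\le\psi(\tau,\Delta)+\psi(\tau',\Delta')$, by convexity of the exponential.

Let $\Delta_g=F_g(\beta,\nu+v)-F_g(\beta,\nu)$, which is zero if $\tau_g=0$. Let $q^g$ be the expected count vector when sampling at $(\beta,\nu)$ starts from $g$. We claim that

$$\psi(\tau_g,\Delta_g)\le\sum_eq^g_e\,\psi(\lambda_e,v_e). \tag{2}$$

At a leaf this is an equality. At a sum gate, $\tau_g$, $\Delta_g$ and $q^g$ all add, so the third fact gives (2).

At a max gate, let $\alpha_j$ be the probability of choosing $g_j$. Then $e^{\Delta_g/\tau_g}=\sum_j\alpha_je^{\Delta_{g_j}/\tau_g}$. By the second fact,

$$\psi(\tau_g,\Delta_g)=\sum_j\alpha_j\psi(\tau_g,\Delta_{g_j})\le\sum_j\alpha_j\psi(\tau_{g_j},\Delta_{g_j}).$$

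Since $q^g=\sum_j\alpha_jq^{g_j}$, (2) follows by induction. At the root, the first fact turns (2) into (1). ∎

**Proof of Proposition 4.2.** Here $\Lambda=n$, so the error bound is Proposition 4.1(a). Expanding (1) to second order gives $\nabla^2_\nu F\preceq\operatorname{diag}(q)$. The entries of $q$ are probabilities, so $0\preceq\nabla^2s_\mu\preceq I/\mu$. ∎

**Proof of Proposition 4.3.** This is the classical separator argument. A *fragment* from $g$ to $g'$ is a partial derivation from $g$ in which exactly one node, a copy of $g'$ called the hole, is left unexpanded. A fragment from $g$ to $\bot$ is a complete derivation from $g$. The size of a fragment is its number of expanded nodes.

We define gates $[g,g']_j$ in levels. If $g$ is a leaf, $[g,\bot]_0$ is a copy of it. If $g$ is a max gate with child $g'$, then $[g,g']_0$ is a leaf with score zero and no feature. The gate $[g,g']_{j+1}$ is the maximum of the following terms:

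- $[g,g']_j$;
- $[g,g'']_j+[g'',g']_j$, for every gate $g''$;
- $[g'',\bot]_j$, if $g$ is a sum gate whose children are $g'$ and $g''$.

Undefined terms, and gates with no terms, are omitted. By induction, each derivation from $[g,g']_j$ has the score and counts of a fragment from $g$ to $g'$.

Conversely, level $0$ generates all fragments of size $1$. Suppose that level $j$ generates all fragments of size at most $r$, and take a fragment of size in $(r,2r]$.

If it is complete, let $v$ be a deepest node whose subtree has more than $r$ nodes. Split the fragment into the part above $v$, the node $v$ with all but one of its child subtrees, and the remaining child subtree. The first part and every child subtree have size at most $r$. So all nonempty parts are generated by level $j+1$, and their composition by level $j+3$.

If it has a hole, let $v$ be the last node on the path to the hole whose subfragment has size more than $r$. Split it in the same way, with the hole in the last part. The first and last parts have size at most $r$. The middle part is $v$ with at most one complete side subtree, of size at most $2r$, so it is generated by level $j+4$. The whole fragment is generated by level $j+6$.

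Thus $6\lceil\log_2\ell\rceil$ levels suffice. Each has $O(S^2)$ max gates with $O(S)$ children each. The gates to omit are found level by level, in depth $O(\log S)$ per level. ∎

**Proof of Theorem 5.1.** Let $f(\beta,\nu)=20F(\beta/20,\nu/20)$. Its gradient at $(t,\nu_t)$ is $(\phi(p_t),q_t)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, inequality (1) gives

$$f(t,\nu_t+v)\le f(t,\nu_t)+\langle q_t,v\rangle+\frac1{20}\sum_e\frac{q_{t,e}v_e^2}{\lambda_e}\qquad\text{if }|v|\le20\lambda. \tag{3}$$

For $y\in Y$, define

$$\xi_t(y)=\tfrac12y^2-\tfrac14(y-y_t)^2,\qquad\Phi_t(y)=f\big(t,\ A^TV_t-|A|^T\xi_t(y)\big)-\langle G_t,y\rangle .$$

We claim that for all $t\ge1$ and $y\in Y$,

$$\Phi_t(y)\le\Phi_{t-1}(y_t)+\phi(p_t)+\langle b,y_t\rangle. \tag{4}$$

Write $d=y_t-y_{t-1}$ and $d'=y-y_t$. Then

$$\xi_t(y)=\tfrac12y_t^2+y_td'+\tfrac14d'^2,\qquad\xi_{t-1}(y_t)=\tfrac12y_t^2-\tfrac14d^2 .$$

Let $\nu_t+v$ and $\nu_t+v'$ be the second arguments of $f$ in $\Phi_t(y)$ and $\Phi_{t-1}(y_t)$, respectively. By line 3,

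$$v=A^Td-|A|^T\big(\tfrac12(y_t^2-y_{t-1}^2)+y_td'+\tfrac14d'^2\big),$$

$$v-v'=A^Ty_t-|A|^T\big(y_td'+\tfrac14d^2+\tfrac14d'^2\big).$$

We have $\frac12|y_t^2-y_{t-1}^2|\le|d|$ and $|y_td'+\frac14d'^2|=|d'|\,|\frac34y_t+\frac14y|\le|d'|$. Hence $|v|\le|A|^T(2|d|+|d'|)\le6\lambda$. By Cauchy–Schwarz,

$$\sum_e\frac{q_{t,e}v_e^2}{\lambda_e}\le\big\langle w_t,(2|d|+|d'|)^2\big\rangle\le5\langle w_t,d^2+d'^2\rangle .$$

Inequality (3) and the convexity of $f$ now give, respectively,

$$\Phi_t(y)\le f(t,\nu_t)+\langle q_t,v\rangle+\tfrac14\langle w_t,d^2+d'^2\rangle-\langle G_t,y\rangle,$$

$$\Phi_{t-1}(y_t)\ge f(t,\nu_t)-\phi(p_t)+\langle q_t,v'\rangle-\langle G_{t-1},y_t\rangle .$$

Subtract the second inequality from the first. The terms in $d^2+d'^2$ cancel. Using $G_t-G_{t-1}=Aq_t-b$, we obtain

$$\Phi_t(y)-\Phi_{t-1}(y_t)\le\phi(p_t)+\langle b,y_t\rangle-\langle G_t+w_ty_t,\ d'\rangle .$$

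The optimality condition of line 6 is

$$\langle G_t+w_ty_t,\ y-y_t\rangle\ge0\qquad\text{for all }y\in Y, \tag{5}$$

which proves (4).

Since $\xi_0(y)=y^2/4\ge0$, Proposition 4.1(a) gives $\Phi_0\le0$. Iterating (4) yields

$$\Phi_T(y)\le T\big(\phi(\bar p)+\langle b,\bar y\rangle\big).$$

On the other hand, $\xi_T\le\frac12$, and $\langle\lambda,x(\omega)\rangle\le\Lambda$ for every derivation. So Proposition 4.1(a) gives

$$\Phi_T(y)\ge Ts(A^T\bar y)-\tfrac12\Lambda-20\Lambda h-T\langle Ax(\bar p)-b,\ y\rangle .$$

Combine the two bounds, choosing $y\in Y$ to minimize the last inner product. ∎

**Message precision.** The proof uses line 6 only through (5) and the fact that $y_t\in Y$. If (5) holds up to an additive error $\zeta$, the final bound increases by $\zeta$. For (BOX), the absolute entries of $A$ sum to at most $2BNK$. Rounding the transmitted marginals and the vectors $y_t$ to accuracy $\eta$ therefore gives $\zeta=O(\eta TBNK)$. So $O(\log(TK/\delta))$ bits per entry keep $\zeta$ below $\delta BN$.

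**Proof of Theorem 5.2.** Joining circuits by sum gates does not increase the height. Apply Theorem 5.1 with $\Lambda\le2BN$, $\mathcal D(y)=m(A^Ty)$ and $\min_Y\mathcal D=m_B$.

For (a), Proposition 4.3 gives polynomial size, $O(\log N)$ layers and $h=O(\log^2N)$. Each layer of a forward or backward pass takes depth $O(\log N)$, as does the master's update. The temperatures and the gates of temperature zero are handled by one initial pass. For (b), use the circuits described after Proposition 4.3. ∎

**Proof of Corollary 5.3.** Let commodity $i$ have demand $d_i$ and shortest-path distance $\rho_i>0$, computed by repeated squaring. An optimal routing uses only simple paths of length at most $(1+\kappa)\rho_i$, since moving flow from a longer path to a shortest one lowers the cost.

Give edge $e$ the rounded length $\lfloor nl_e/\rho_i\rfloor$. Let slave $i$ generate the source-to-sink walks with at most $n$ edges and rounded length at most $(1+\kappa)n$. This is a dynamic program of size $(n\kappa)^{O(1)}$ and length $O(n)$. It contains all the paths above, and its walks have true length at most $(2+\kappa)\rho_i$.

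A use of edge $e$ has score $-d_il_e$ and feature $(i,e)$. Set $A_{e,(i,e)}=\kappa l_ed_i$ and $b_e=\kappa l_eu_e$, and let $Y$ be a product of intervals $[-1,0]$. Then $-\mathcal P$ is the routing cost, and

$$\Lambda\le\kappa(2+\kappa)\sum_id_i\rho_i\le3\kappa^2\,\mathrm{OPT}.$$

Apply Proposition 4.3, and then Theorem 5.1 with $T=O(\kappa^2\log^2(n\kappa)/\epsilon)$. Each round has depth $O(\log^2(n\kappa))$. ∎

**Linked instances.** Both lower bounds use slaves with zero potential and disjoint scopes, which own all the variables. A *link* between two variables $z,z'$ is a further slave with potential $-2\cdot\mathbf 1[z\ne z']$. Proposition 3.1 applies with $B=1$. By linear programming duality and optimal coupling,

$$m^\star=-\min\sum_{\text{links }(z,z')}\|q_z-q_{z'}\|_1, \tag{6}$$

where the minimum is over distributions on the allowed configurations of the owners. The links are fixed and known to the master.

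**Proof of Theorem 6.1.** Put $R=\lfloor K/(180\delta)^2\rfloor\ge K$, $\Delta=\lceil n^{2/3}\rceil$, and $r_t=2\Delta(R-t)$ for $1\le t\le R$. Take $n$ to be a sufficiently large polynomial in $K$, $1/\delta$ and $\log(Q/\eta)$. In particular, $r_1\le\delta n$ and $R2^{-\Delta}\le\eta$.

There are two owners with $n$ variables each, linked coordinate by coordinate, so $N=4n$. The first allows the union of the Hamming balls of radius $r_t$ around centers $u_t\in[K]^n$. The second does the same with centers $v_t$. Each is a polynomial dynamic program that chooses $t$ and counts mismatches. In the *far* case, all centers are independent and uniform. The *near* case is the same except that $v_R=u_R$, so that $m^\star=0$. The two cases are equally likely.

*The gap.* In the far case, let

$$\sigma_i(a)=\operatorname{sign}\big(\#\{t:u_{t,i}=a\}-\#\{t:v_{t,i}=a\}\big),\qquad\theta=\mathbb E\,\sigma_i(u_{t,i})=-\mathbb E\,\sigma_i(v_{t,i}).$$

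Then $\theta=\mathbb E\operatorname{sign}(1+X-X'-I)$, where $X,X'\sim\mathrm{Bin}(R-1,1/K)$ and $I\sim\mathrm{Bernoulli}(1/K)$ are independent. By the symmetry of $X-X'$, we have $\theta\ge\frac12\Pr(X=X')$. By Chebyshev's inequality, $X$ has mass at least $3/4$ on at most $5\sqrt{R/K}$ integers. Cauchy–Schwarz then gives $\theta\ge\frac1{20}\sqrt{K/R}\ge9\delta$.

By Hoeffding's inequality, with probability at least $0.99$ we have $\sum_i\sigma_i(u_{t,i})\ge\frac34\theta n$ and $\sum_i\sigma_i(v_{t,i})\le-\frac34\theta n$ for all $t$. Moving within a ball changes these sums by at most $2r_1\le\theta n/4$. Testing (6) against $\sigma$ gives $m^\star\le-\theta n<-2\delta N$. A successful master must therefore distinguish the two cases.

*Each ball hides the later ones.* Fix $t<t'$ and a query $(\nu,\mu)$ to the first owner that is independent of $u_t$ and $u_{t'}$.

If $\mu>0$, let $\gamma_i(a)\propto e^{\nu_{i,a}/\mu}$ be a distribution on labels, and put $\rho_i(u)=1-\gamma_i(u_i)$. Let $H(u)$ be a sum of independent Bernoulli variables with means $\rho_i(u)$. Up to a common factor, the Gibbs weight of the ball of radius $r$ around $u$ is $\Pr(H(u)\le r)$.

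For a threshold $a$, the difference $\#\{i:\rho_i(u_t)>a\}-\#\{i:\rho_i(u_{t'})>a\}$ is a sum of $n$ independent centered terms in $[-1,1]$. At most $nK+1$ thresholds matter. So, except with probability $(nK+1)e^{-\Delta^2/(2n)}$, this difference is at most $\Delta$ for all $a$. On that event, for every $k\le n-\Delta$,

$$\text{the }(k+\Delta)\text{-th largest }\rho_i(u_t)\ \le\ \text{the }k\text{-th largest }\rho_i(u_{t'}). \tag{7}$$

Thus $H(u_t)$ is stochastically at most $H(u_{t'})+\Delta$. Since $r_{t'}\le r_t-2\Delta$,

$$\Pr(H(u_{t'})\le r_{t'})\le\Pr(H(u_t)\le r_t-\Delta).$$

Each $\rho_i(u_t)$ has mean $1-1/K\ge\frac12$, so $\sum_i\rho_i(u_t)\ge n/4$ except with probability $e^{-n/8}$. Adding $i$ to a set of successes multiplies its probability by $\rho_i/(1-\rho_i)\ge\rho_i$. Double counting gives

$$(k+1)\Pr(H(u_t)=k+1)\ge(n/4-k)\Pr(H(u_t)=k).$$

For $k+1\le r_1\le n/12$, consecutive probabilities therefore at least double. Hence ball $t'$ has at most $2^{-\Delta}$ times the weight of ball $t$. When this holds for all $t'>t$, deleting the later balls changes the log partition function and every marginal by at most $R2^{-\Delta}\le\eta$.

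If $\mu=0$, take instead $\rho_i(u)=\max_a\nu_{i,a}-\nu_{i,u_i}$. The best value in a ball of radius $r$ is a constant minus the sum of all but the $r$ largest $\rho_i(u)$. The same argument gives (7), so ball $t$ contains a configuration at least as good as any in ball $t'$. The second owner is treated identically.

*Conclusion.* Consider a truncated oracle that, in round $t\le R-1$, answers exactly for the first $t$ balls of each owner. Under this oracle, the queries of round $t$ are independent of all centers with index at least $t$. By a union bound, with probability at least $0.99$ all its answers are legal for the true instance.

Let the true oracle give the truncated answer whenever it is legal. The truncated transcript has the same law in the near and far cases. So a master using at most $R-1$ rounds succeeds with probability at most $\frac12+0.02<\frac23$. ∎

**Proof of Theorem 6.2.** In pointer chasing, Alice holds $f_A:[M]\to[M]$ and Bob holds $f_B:[M]\to[M]$. Let $f_j=f_A$ for odd $j$ and $f_j=f_B$ for even $j$. Put $z_0=1$ and $z_j=f_j(z_{j-1})$. Yehudayoff (2020) proves that every randomized protocol with fewer than $k$ messages that computes the parity of $z_k$ with error at most $1/3$ communicates $\Omega(M/k)-O(k\log M)$ bits.

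Take $k=\lfloor1/(21\delta)\rfloor$, and let $M$ be a sufficiently large polynomial in $k$ and $W$. By Hoeffding's inequality, for some $n=O(k^2\log M)$ there are codewords $u_1,\dots,u_M\in\{\pm1\}^n$ with $|\langle u_a,u_{a'}\rangle|\le n/(4k)$ whenever $a\ne a'$.

For $1\le j\le k$, owner $j$ has an input block and an output block of $n$ variables each. It allows the pairs $(u_a,u_{f_j(a)})$, with $a=1$ only when $j=1$. Owner $k+1$ has only an input block, and allows $u_a$ for odd $a$. Link the output of each owner to the input of the next. Then $N\le5kn$, and every slave has a circuit of size $O(nM)$ and height $O(\log M)$.

If $z_k$ is odd, then $m^\star=0$. Otherwise, take any distributions for the owners, and let $\alpha_j$ be the probability that owner $j$ has input $u_{z_{j-1}}$. Then $\alpha_1=1$ and $\alpha_{k+1}=0$.

The expected inner product of $u_{z_j}$ with the output of owner $j$ is at least $(\alpha_j-\frac1{4k})n$. With the input of owner $j+1$ it is at most $(\alpha_{j+1}+\frac1{4k})n$. The difference of these expectations is at most the $\ell_1$ disagreement across the corresponding links. Summing over $j$ and using (6),

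$$m^\star\le-\frac n2\le-\frac N{10k}<-2\delta N .$$

So an estimate of $m^\star$ determines the parity of $z_k$.

Bob simulates the even owners among the first $k$, and Alice simulates everything else. A protocol with $T$ rounds gives a two-party protocol with at most $2T+1$ messages and $O(TW)$ bits. By the choice of $M$, this is impossible unless $2T+1\ge k$. ∎
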